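# A Short Proof That Algorithmic Stability Is Equivalent to Uniform Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task of learning theory is to decide when the training error of an algorithm can be trusted. Alabdulmohsin proved that the expected gap between training and test error vanishes uniformly over all bounded parametric losses exactly when the algorithm is stable, in the sense that its hypothesis is nearly independent of a random training example. In this paper, we derive that theorem in full by summing one inequality: a weighted average of two numbers lies between them. The sum gives sufficiency, and its equality case gives necessity. The proof uses neither the data processing inequality nor any characterization of the total variation distance. We then recover the data processing inequality as a corollary, remove the countability assumption, and show that on countable spaces a single fixed loss detects instability.

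## 1 Introduction

A learning algorithm is usually scored on the examples from which it chose its hypothesis, so its empirical risk may be a biased estimate of its true risk. The bias depends on the loss function, and one hypothesis may be evaluated under many losses. It is therefore natural to ask which algorithms have a small bias under all of them at once.

Alabdulmohsin [1, Theorem 1] answered this question by showing that such *uniform generalization* is equivalent to a probabilistic notion of *algorithmic stability*. The proof conditions on the loss, viewed as a random function, and bounds the bias by a total variation distance between a prior and a posterior. A data processing inequality, proved in two further steps, transfers the bound from the loss to the hypothesis. A separate computation establishes the converse.

In this paper, we replace these steps by one observation. Let $p$ be the joint distribution of the hypothesis and a random training example, and let $q$ be the product of its marginals. Stability is defined through the sum of $\min\{p,q\}$. One minus the bias is the sum of $\ell p+(1-\ell)q$, where $\ell\in[0,1]$ is the mean loss. The two sums can be compared term by term.

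We discuss earlier work in Section 2 and fix the setting in Section 3. Section 4 contains the whole proof. Section 5 presents three consequences, none of which the proof relies on.

## 2 Related Work

Stability has long been used to study generalization and learnability [5, 6]. The equivalence considered here is due to Alabdulmohsin [1]. It appears in an earlier form in [2], with the proof structure described above, and it is developed further in [3, 4].

Later work obtained the upper bound for deterministic losses by duality for the total variation or Wasserstein distance [7, 8, 9]. In particular, Aminian et al. [9, Proposition 1] write the bias as a difference of expectations under $q$ and $p$. Our Eq. (2) is this standard identity, with the randomness of the loss averaged out.

The closest work, and the shortest route to the theorem that we know of, is that of Kulynych et al. [10, Definition 2.1], who build on [11]. They note that a bound on the bias of all deterministic $[0,1]$-valued test functions is equivalent to a bound on the total variation distance between $p$ and $q$. For this, they cite the variational characterization of that distance, which carries the substance of both directions. Remark 1 compares that route with ours.

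The inequality that we sum is classical. It is the Neyman–Pearson argument for the fact, familiar from Le Cam's method, that the smallest sum of the two error probabilities in testing $p$ against $q$ is $\sum\min\{p,q\}$ (see [13, Chapter 2]). This formula even occurs in [2], in an example on Bayes rates, although it is not used there to prove the equivalence. The reading of a bounded loss as a randomized test of membership in the training set is found in Yeom et al. [12, Theorem 2]. We claim none of these ingredients as new. Our contribution is to show that the termwise argument, applied directly to the definitions of [1], proves the entire theorem.

## 3 Preliminaries

As in [1], the observation space $\mathcal Z$ and the hypothesis space $\mathcal H$ are countable. A learning algorithm $\mathcal L:\cup_{m\ge1}\mathcal Z^m\to\mathcal H$ is a possibly randomized map. Its input is a sample $S_m=(Z_1,\dots,Z_m)$ drawn i.i.d. from a distribution $\mathbb P(z)$, and its output is a hypothesis $H$. The permutation invariance assumed in [1] will not be needed. We write $\mathbb I\{\cdot\}$ for an indicator.

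**Definition 1** (Parametric Loss). *A parametric loss is a possibly random function $L(\cdot;H):\mathcal Z\to[0,1]$ that is conditionally independent of $S_m$ given $H$.*

For instance, every fixed function $f:\mathcal H\times\mathcal Z\to[0,1]$ gives a parametric loss $L(z;H)=f(H,z)$, whatever the distribution and sample size. We call such losses *deterministic*. The empirical and true risks of the algorithm are

$$\hat R_{emp}=\mathbb E\Big[\frac1m\sum_{i=1}^m L(Z_i;H)\Big],\qquad \hat R_{true}=\mathbb E\Big[\sum_{z\in\mathcal Z}\mathbb P(z)\,L(z;H)\Big],$$

where the expectations are over the sample, the hypothesis, and the loss.

**Definition 2** (Uniform Generalization). *The algorithm $\mathcal L$ generalizes uniformly if each $\epsilon>0$ admits an $m_0$ such that $|\hat R_{true}-\hat R_{emp}|\le\epsilon$ for every $m>m_0$, every distribution on $\mathcal Z$, and every parametric loss.*

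## 4 Main Results

We first recall the notion of stability from [1]. Let $Z_{trn}$ be the entry of $S_m$ at an independent, uniformly random index. Its distribution is $\mathbb P(z)$. Hence, the joint distribution of $(H,Z_{trn})$ and the product of its marginals are

$$p(h,z)=\frac1m\sum_{i=1}^m\mathbb P(H=h,\,Z_i=z),\qquad q(h,z)=\mathbb P(H=h)\,\mathbb P(z).\tag{1}$$

**Definition 3** (Mutual Stability). *For random variables $X$ and $Y$ with countable ranges, let*

$$S(X;Y)=\sum_{x,y}\min\big\{\mathbb P(X=x,Y=y),\ \mathbb P(X=x)\,\mathbb P(Y=y)\big\}.$$

*In particular, $S(H;Z_{trn})=\sum_{h,z}\min\{p(h,z),q(h,z)\}$.*

**Definition 4** (Algorithmic Stability). *At sample size $m$, let $\mathbb S(\mathcal L)=\inf_{\mathbb P(z)}S(H;Z_{trn})$. The algorithm is stable if $\mathbb S(\mathcal L)\to1$ as $m\to\infty$.*

We can now state the theorem of [1] and prove it from these definitions alone.

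**Theorem 1.** *A learning algorithm is stable if and only if it generalizes uniformly. Moreover, for every sample size, distribution, and parametric loss,*

$$|\hat R_{true}-\hat R_{emp}|\ \le\ 1-S(H;Z_{trn})\ \le\ 1-\mathbb S(\mathcal L).$$

*For every sample size and distribution, some deterministic $\{0,1\}$-valued loss attains the first bound.*

*Proof.* Fix $m$ and $\mathbb P(z)$, and ignore terms of probability zero. Let $\ell(h,z)=\mathbb E[L(z;H)\mid H=h]\in[0,1]$. By Definition 1, conditioning further on $Z_i=z$ does not change this mean. So, by the law of total expectation,

$$\hat R_{emp}=\sum_{h,z}\ell\,p,\qquad \hat R_{true}=\sum_{h,z}\ell\,q.\tag{2}$$

A weighted average of two numbers lies between the smaller and the larger. Thus, at every $(h,z)$,

$$\min\{p,q\}\ \le\ \ell\,p+(1-\ell)\,q\ \le\ p+q-\min\{p,q\}.\tag{3}$$

Summing over $(h,z)$ gives

$$S(H;Z_{trn})\ \le\ 1+\hat R_{emp}-\hat R_{true}\ \le\ 2-S(H;Z_{trn}),$$

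which is the first bound. The loss $L(z;H)=\mathbb I\{p(H,z)<q(H,z)\}$ attains it, because this loss puts all the weight in (3) on the smaller number. The second bound holds by Definition 4.

It follows that, for each $m$, the supremum of $|\hat R_{true}-\hat R_{emp}|$ over all distributions and parametric losses equals $1-\mathbb S(\mathcal L)$. Uniform generalization says that the former tends to zero, and stability says that the latter does. $\square$

**Remark 1.** Compared with [1, 2], this proof needs no posterior given the loss function, no lemma bounding expectations by total variation, no data processing inequality, and no second computation for the converse.

The saving over the route of [10] is smaller. To make that route a self-contained proof of Theorem 1, one also needs Eq. (2), which covers random losses, and the final passage to the limit. In between, the usual argument has three steps:

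1. Bound the difference of expectations by the total variation distance, splitting the sum according to the sign of $q-p$.
2. Evaluate that difference for the extremal indicator.
3. Identify the distance with $1-\sum\min\{p,q\}$.

The sum of Eq. (3) does the work of all three, because it never leaves the quantity in which stability is defined.

## 5 Interpreting the Proof

Suppose that a tester sees a pair $(h,z)$ and, with probability $\ell(h,z)$, declares $z$ to be a fresh observation. It errs with probability $\hat R_{emp}$ on a training example and with probability $1-\hat R_{true}$ on a fresh one. Eq. (3) says that $S(H;Z_{trn})$ is the smallest possible sum of these errors. We now look at three consequences of the argument.

### 5.1 Stability and Post-Processing

A tester who sees a hypothesis can simulate any post-processing of it. For this reason, the data processing inequality, which precedes the theorem in [1, Lemma 1], can now be deduced from it.

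**Corollary 1.** *If $A\to B\to C$ is a Markov chain of random variables with countable ranges, then $S(A;B)\le S(A;C)$.*

*Proof.* Regard $B$ and $C$ as hypotheses learned from the one-point sample $A$. By Theorem 1, some deterministic loss $f(C,\cdot)$ has $|\hat R_{true}-\hat R_{emp}|=1-S(A;C)$. The random function $f(C,\cdot)$ is conditionally independent of $A$ given $B$. It is therefore also a parametric loss for $B$, with the same two risks. Applying Theorem 1 to $B$ gives $1-S(A;C)\le1-S(A;B)$. $\square$

### 5.2 Stability and General Spaces

Next, we verify the comment in [1] that countability is inessential. Let $\mathcal Z$ and $\mathcal H$ be measurable spaces, and let $\mathcal L$ be given by Markov kernels. Take a parametric loss to be $L(z;H)=g(H,z,U)$, where $g$ is measurable with values in $[0,1]$ and, given $(S_m,H)$, the variable $U$ is drawn from a kernel $\kappa(\cdot\mid H)$.

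Let $P$ be the law of $(H,Z_{trn})$ and $Q$ the product of its marginals. Let $p$ and $q$ be their densities with respect to $\mu=P+Q$, and define $S(H;Z_{trn})=\int\min\{p,q\}\,d\mu$.

**Corollary 2.** *Theorem 1 holds in this setting.*

*Proof.* Put $\ell(h,z)=\int g(h,z,u)\,\kappa(du\mid h)$. Tonelli's theorem gives $\hat R_{emp}=\int\ell p\,d\mu$ and $\hat R_{true}=\int\ell q\,d\mu$. Now integrate Eq. (3) against $\mu$. The loss $\mathbb I\{p<q\}$ is measurable, so the rest of the proof is unchanged. $\square$

### 5.3 Stability and a Fixed Loss Function

Finally, the extremal loss in Theorem 1 depends on the sample size and the distribution, as Definition 2 allows and as it does in [1]. On countable spaces, this dependence can be removed. The method is the classical gliding hump argument for Schur's theorem on summable sequences [14].

**Theorem 2.** *Let $\mathcal Z$ and $\mathcal H$ be countable. Then $\mathcal L$ is stable if and only if every fixed deterministic $\{0,1\}$-valued loss satisfies $\sup_{\mathbb P(z)}|\hat R_{true}-\hat R_{emp}|\to0$ as $m\to\infty$.*

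*Proof.* Stability implies the condition by Theorem 1. Suppose that the condition holds but $\mathcal L$ is not stable. Then there are $\epsilon>0$, sample sizes $m_k\to\infty$, and distributions $\mathbb P_k$ for which $1-S(H;Z_{trn})>\epsilon$.

Let $w_k=q_k-p_k$, with $p_k,q_k$ as in Eq. (1). For $E\subseteq\mathcal H\times\mathcal Z$, write $w_k(E)=\sum_{x\in E}w_k(x)$. By Eq. (2) and the assumed condition, $w_k(E)\to0$ for every fixed $E$. By the proof of Theorem 1, the set $E_k=\{w_k>0\}$ satisfies $w_k(E_k)>\epsilon$.

Choose indices $k_1<k_2<\cdots$ and finite sets $\emptyset=F_0\subseteq F_1\subseteq\cdots$ recursively, so that

$$\sum_{x\in F_{j-1}}|w_{k_j}(x)|<\frac\epsilon4,\qquad \sum_{x\notin F_j}|w_{k_j}(x)|<\frac\epsilon4.$$

The index $k_j$ exists because $w_k\to0$ at each point, and the set $F_j$ exists because $w_{k_j}$ is absolutely summable. Let $E=\bigcup_j\big(E_{k_j}\cap(F_j\setminus F_{j-1})\big)$. This set agrees with $E_{k_j}$ on $F_j\setminus F_{j-1}$, so $w_{k_j}(E)\ge w_{k_j}(E_{k_j})-\epsilon/2>\epsilon/2$ for all $j$. This contradicts $w_k(E)\to0$. $\square$

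## 6 Conclusions

We have shown that Alabdulmohsin's equivalence between stability and uniform generalization follows from summing a single elementary inequality. The argument keeps the exact bound, covers randomized algorithms and random losses, and gives both directions together. It also yields the data processing inequality and carries over to general measurable spaces. On countable spaces, the extremal losses can be merged into one fixed loss that witnesses instability.

## References

[1] I. Alabdulmohsin, "Algorithmic stability and uniform generalization," *NIPS*, 2015.

[2] I. Alabdulmohsin, "A mathematical theory of learning," arXiv:1405.1513, 2014.

[3] I. Alabdulmohsin, "Uniform generalization, concentration, and adaptive learning," arXiv:1608.06072, 2016.

[4] I. Alabdulmohsin, "Towards a unified theory of learning and information," *Entropy*, 22(4):438, 2020.

[5] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2:499–526, 2002.

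[6] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *JMLR*, 11:2635–2670, 2010.

[7] J. Zhang, T. Liu, and D. Tao, "An optimal transport view on generalization," arXiv:1811.03270, 2018.

[8] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, and M. Skoglund, "Tighter expected generalization error bounds via Wasserstein distance," *NeurIPS*, 2021.

[9] G. Aminian, Y. Bu, G. Wornell, and M. Rodrigues, "Tighter expected generalization error bounds via convexity of information measures," arXiv:2202.12150, 2022.

[10] B. Kulynych, Y.-Y. Yang, Y. Yu, J. Błasiok, and P. Nakkiran, "What you see is what you get: Principled deep learning via distributional generalization," *NeurIPS*, 2022.

[11] P. Nakkiran and Y. Bansal, "Distributional generalization: A new kind of generalization," arXiv:2009.08092, 2020.

[12] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha, "Privacy risk in machine learning: Analyzing the connection to overfitting," arXiv:1709.01604, 2017.

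[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[14] I. Schur, "Über lineare Transformationen in der Theorie der unendlichen Reihen," *J. Reine Angew. Math.*, 151:79–111, 1921.
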